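\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}

\begin{document}

\begin{center}
{\large\bf Parallel Error Estimates for Homogeneous Cone Complementarity Problems: the Sharp Exponent $2/3$ in Height Two}

\vskip3mm
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
The error bound of Kong, Tun\c{c}el and Xiu for the homogeneous cone complementarity problem is stated through the natural residual. On a symmetric cone this residual comes from one spectral decomposition. We show that on homogeneous cones neither it nor any equivalent function can be evaluated fast in parallel, unless ${\sf P}={\sf NC}$. Call an upper bound for the residual an estimate of order $\gamma$ if, on the unit ball, it is at most a constant times the $\gamma$th power of the residual. For $\gamma>2/3$, every such estimate is ${\sf P}$-hard to evaluate, even if its constant is exponential in the dimension. This holds for block-arrow positive semidefinite matrices, and also for the homogeneous cones of height two, a class that contains the Vinberg cone. For height two the exponent is sharp: we construct an estimate of order $2/3$ in ${\sf NC}$, with a polynomial constant. In an arithmetic model of parallel computation, the same threshold holds for this class with no complexity assumption.
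\end{abstract}

\section{Introduction}

Let $K$ be a homogeneous cone in a Euclidean space $\HH$ of dimension $n$, and let $K^*$ be its dual. Given $F:\HH\to\HH$ and $q\in\HH$, the \emph{homogeneous cone complementarity problem} HCCP$(F,q)$ asks for a point $x$ with
\[
x\in K,\qquad y=F(x)+q\in K^*,\qquad \langle x,y\rangle=0 .
\]
The accuracy of a trial point is customarily measured by the \emph{natural residual}
\[
\res(x,y):=\|x\wedge_K y\|,\qquad x\wedge_K y:=x-\Pi_K(x-y),
\]
where $\Pi_K$ is the metric projection. If $F$ is strongly monotone with modulus $\alpha$ and has Lipschitz constant $\kappa$, then the solution $x^*$ satisfies
\begin{equation}\label{eb}
\frac{1}{2+\kappa}\res(x,F(x)+q)\le\|x-x^*\|\le\frac{1+\kappa}{\alpha}\res(x,F(x)+q),
\end{equation}
see \cite{FP}. Kong, Tun\c{c}el and Xiu \cite[Theorem 4.5]{KTX} extended (\ref{eb}) to maps with the uniform-trace-$P$ property, assuming that $x^*$ and $F(x^*)+q$ are diagonal. They also characterized $\Pi_K$ in the $T$-algebra of $K$, and they proposed algorithms for HCCP as a topic for further work.

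A bound such as (\ref{eb}) gives a stopping rule only if the residual can be evaluated. On a symmetric cone, $\Pi_K$ is read from a spectral decomposition, and the Fischer--Burmeister function provides an equivalent residual \cite{Ts,BPC}. Ding \cite{Di} studies approximate projection onto the complementary pairs of the semidefinite cone. On a general homogeneous cone, barriers and faces remain accessible through Cholesky factorization \cite{Ch,TV,GIL}. Projections, however, are computed by iterative methods, even for cones of sparse matrices \cite{SV}. We know of no earlier lower bound on the cost of estimating the residual.

One may hope for an explicit substitute. We call $\psi$ an \emph{estimate of order $\gamma$ with constant $\chi$} if
\begin{equation}\label{est}
\res(x,y)\le\psi(x,y)\le\chi\res(x,y)^\gamma\qquad\text{whenever }\|x\|,\|y\|\le1 .
\end{equation}
For any fixed $F$, every pair $(x,y)$ arises from the choice $q=y-F(x)$. So, by (\ref{eb}), estimating the residual amounts to estimating the true error for any one strongly monotone Lipschitz map. For the identity map the two quantities are equal.

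Our aim is to find the best order that a fast parallel computation can achieve. We settle this for the cones of \emph{height two}, whose $T$-algebras have no chain of three linked indices (Definition \ref{height}). For this class we prove the following.
\begin{itemize}
\item Every family of estimates of a fixed order $\gamma>2/3$ with $\chi\le2^{{\rm poly}(n)}$ is ${\sf P}$-hard to evaluate. So are the natural residual and $\Pi_K$ (Theorem \ref{phard}).
\item There is an estimate of order $2/3$ with $\chi={\rm poly}(n)$ that can be evaluated in ${\sf NC}$ (Corollary \ref{nc}).
\item With polynomially many processors, a constant number of arithmetic rounds separates $\res\le\rho$ from $\res\ge{\rm poly}(n)\rho^{2/3}$ on the unit ball (Theorem \ref{upper}). For any larger exponent and small $\rho$, some cones require $\Omega(\sqrt{n/\log n})$ rounds (Corollary \ref{rounds}). This part is unconditional.
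\end{itemize}
The ${\sf P}$-hardness extends to block-arrow positive semidefinite matrices (Proposition \ref{arrow}). All the lower bounds concern parallel time, at accuracies that are exponentially small in the size of the problem.

The lower bounds use three known devices. Circuits are encoded by linear constraints, as in the ${\sf P}$-hardness of linear programming \cite{DLR,GHR}. A polygon with exponentially many vertices is obtained by repeated folding, an idea of Ben-Tal and Nemirovski \cite{BN} that we use in the sawtooth form of Yarotsky \cite{Ya}. Parallel time is bounded by counting sign changes in a parametric family, following Mulmuley \cite{Mu}. The new ingredients are the embedding of Lemma \ref{embed} and the matching construction of Section 4.

Section 2 describes the cones, the residual and the models of computation. Section 3 proves the lower bounds, and Section 4 constructs the estimate of order $2/3$. Section 5 discusses general homogeneous cones.

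\section{Preliminaries}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms of a vector. The notation $A\lesssim B$ means $A\le Cn^CB$ for an absolute constant $C$.

\subsection{Homogeneous cones of height two}

By Vinberg's theorem \cite{Vi}, every pointed homogeneous cone comes from a $T$-algebra $\A=\bigoplus_{i,j=1}^r\A_{ij}$; the axioms are listed in \cite[Section 2.1]{KTX}. Here $\HH$ is the space of Hermitian elements, $\langle x,y\rangle=\Tr(xy)$, and
\[
K=\{tt^*\},\qquad K^*=\{t^*t\},
\]
where $t$ ranges over the upper triangular elements.

\begin{Definition}\label{height}
The cone $K$ has \emph{height two} if there are no indices $i<j<k$ for which $\A_{ij}$ and $\A_{jk}$ are both nonzero.
\end{Definition}

For such a cone the indices split into sets $\I$ and $\J$, so that $\A_{ij}\ne0$ with $i<j$ forces $i\in\I$ and $j\in\J$. From now on $i$ ranges over $\I$ and $j$ over $\J$. Put $W_{ij}=\dim\A_{ij}$. An element $x\in\HH$ consists of real diagonal entries $x_i,x_j$ and vectors $x_{ij}\in\R^{W_{ij}}$, and
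\[
\langle x,y\rangle=\sum_ix_iy_i+\sum_jx_jy_j+2\sum_{i,j}x_{ij}^Ty_{ij},\qquad
n=|\I|+|\J|+\sum_{i,j}W_{ij}.
\]
Multiplying out $tt^*$ and $t^*t$ shows that $K$ and $K^*$ consist, respectively, of the elements of the form
\begin{align}
x_{ij}&=x_jp_{ij},& x_i&=\xi_i+\sum_jx_j|p_{ij}|^2,& &x_j,\xi_i\ge0,\label{K}\\
y_{ij}&=-y_ip'_{ij},& y_j&=\eta_j+\sum_iy_i|p'_{ij}|^2,& &y_i,\eta_j\ge0.\label{Kd}
\end{align}
We denote this cone by $K_W$, and note that $K_W^*=K_{W^T}$.

Every nonnegative integer matrix $W$ occurs. For $a,b\in\A_{ij}=\R^{W_{ij}}$, let $ab^*$ and $a^*b$ be $a^Tb$ times the units of $\A_{ii}$ and $\A_{jj}$, and let all other products of off-diagonal elements vanish. The associativity axioms hold because each nonzero term in them has a diagonal factor.

\vskip1.5mm\noindent\textbf{Example 2.1} The zero matrix gives an orthant, and a diagonal $W$ gives a product of second-order cones. The matrix $W=(1\ \ 1)$ gives the five-dimensional Vinberg cone of \cite[Example 2.1]{KTX}.

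\vskip1.5mm
From (\ref{K}) and (\ref{Kd}) we get
\[
\langle x,y\rangle=\sum_i\xi_iy_i+\sum_jx_j\eta_j+\sum_{i,j}x_jy_i|p_{ij}-p'_{ij}|^2 .
\]
The vector $p_{ij}$ is arbitrary when $x_j=0$, and $p'_{ij}$ is arbitrary when $y_i=0$. Hence a pair in $K\times K^*$ is \emph{complementary}, meaning $\langle x,y\rangle=0$, exactly when it has a representation (\ref{K}), (\ref{Kd}) with
\begin{equation}\label{comp}
p'_{ij}=p_{ij},\qquad \xi_iy_i=0,\qquad x_j\eta_j=0\qquad\text{for all }i,j.
\end{equation}

\subsection{The natural residual}

The following facts are standard.

\begin{Proposition}\label{basic}
Let $K$ be a closed convex cone.
\begin{description}
\item[(a)] The points $\bar x=x-x\wedge_Ky$ and $\bar y=y-x\wedge_Ky$ form a complementary pair.
\item[(b)] $\res(x,y)\le\res(x',y')+\|x-x'\|+\|y-y'\|$.
\item[(c)] If $x\in K$ and $y\in K^*$, then $\res(x,y)^2\le\langle x,y\rangle$.
\end{description}
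\end{Proposition}
\proof The Moreau decomposition gives $\bar x=\Pi_K(x-y)$ and $\bar y=\Pi_{K^*}(y-x)$, which proves (a). It also shows that $x\wedge_Ky=x-\Pi_K(x-y)=y-\Pi_{K^*}(y-x)$ is nonexpansive in each argument, which proves (b). For (c), expand $\res(x,y)^2=\langle x-\bar x,y-\bar y\rangle=\langle x,y\rangle-\langle x,\bar y\rangle-\langle\bar x,y\rangle$. \qed

The symbols $\bar x,\bar y$ always have the meaning given in (a). Both lie at distance $\res(x,y)$ from $x$ and $y$, respectively.

\subsection{Parallel computation}

To \emph{evaluate} a function of $(x,y)$ is to return its value within $2^{-L}$, given the cone, a rational pair with $\|x\|,\|y\|\le1$, and $L$ in unary. The class ${\sf NC}$ consists of the problems solvable in polylogarithmic time on polynomially many processors. A ${\sf P}$-hard problem is not in ${\sf NC}$ unless ${\sf P}={\sf NC}$. We use the fact that deciding the output of a circuit of two-input NOR gates on a given input is ${\sf P}$-complete \cite{GHR}.

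The unconditional results use the following model.

\begin{Definition}
A \emph{procedure with $T$ rounds and width $S$} starts from at most $S$ numbers, namely the coordinates of $x$ and $y$ and arbitrary real constants. In each round it forms at most $S$ new numbers. Each of them is
\begin{itemize}
\item a sum of at most $S$ earlier numbers, or
\item a product or quotient of two earlier numbers (with $a/0:=0$), or
\item one of two earlier numbers, chosen according to the sign of a third.
\end{itemize}
The procedure \emph{accepts} if a designated number is positive. For $0<\rho<\tau$, it is a \emph{$(\rho,\tau)$-test} if, among the pairs with $\|x\|,\|y\|\le1$, it accepts all those with $\res\le\rho$ and none with $\res\ge\tau$.
\end{Definition}

\begin{Lemma}\label{signs}
Let $S\ge2$ and $T\ge1$. If the coordinates of $x$ and $y$ are polynomials of degree at most two in a real parameter $t$, then the decision of such a procedure changes at most $S^{O(T^2)}$ times as $t$ increases.
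\end{Lemma}
\proof We show by induction that after $k$ rounds the line splits into $N_k$ points and open intervals with the following property. On each piece, every number formed so far has constant sign and is a quotient of polynomials of degree at most $2S^k$, with nonvanishing denominator. We may take $N_0\le4S+1$. On each piece, the numbers of the next round are such quotients of degree at most $2S^{k+1}$. Cutting at their isolated zeros gives $N_{k+1}\le(4S^{k+2}+1)N_k$. \qed

\section{Lower Bounds}

We first embed a linear feasibility problem in the residual. The coefficient matrix of that problem is the matrix that defines the cone. Put
\[
\Delta_W(b):=\min\{|W\lambda-b|_\infty:\lambda\ge0\}.
\]

\begin{Lemma}\label{embed}
Let $W$ be a nonnegative integer matrix without zero columns, let $b\in[0,2]^{\I}$ and let $0<s\le1$. For the cone $K_W$, define $(x,y)$ to be $1/(4n)$ times the pair with entries
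\begin{equation}\label{pair}
\begin{aligned}
x_i&=s^2b_i,& x_{ij}&=0,& x_j&=0,\\
y_i&=s^2,& y_{ij}&=-s\mathbf 1,& y_j&=\textstyle\sum_iW_{ij},
\end{aligned}
\end{equation}
where $\mathbf 1\in\R^{W_{ij}}$ is the vector of ones. Then $\|x\|,\|y\|\le1$, and
\begin{description}
\item[(a)] $\res(x,y)\le s^3$ if $\Delta_W(b)=0$;
\item[(b)] $\res(x,y)\ge s^2\Delta_W(b)/(164n)$.
\end{description}
\end{Lemma}
\proof The residual is positively homogeneous, so we work with the unscaled pair (\ref{pair}). Both of its members have norm at most $2n$.

(a) Let $b=W\lambda$ with $\lambda\ge0$, and put
\[
x'_i=s^2b_i,\qquad x'_{ij}=s^3\lambda_j\mathbf 1,\qquad x'_j=s^4\lambda_j .
\]
Then $(x',y)$ satisfies (\ref{K})--(\ref{comp}) with $p_{ij}=\mathbf 1/s$ and $\xi_i=\eta_j=0$. The column sums of $W$ are at least one, so
\[
\|x-x'\|^2\le3s^6\sum_j\Big(\lambda_j\sum_iW_{ij}\Big)^2\le3s^6|b|_1^2\le(4ns^3)^2 .
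\]
Proposition \ref{basic} gives $\res(x,y)\le4ns^3$.

(b) Write $\res(x,y)=\varepsilon s^2$. We must show that $\Delta_W(b)\le41\varepsilon$. Since $\Delta_W(b)\le2$, we may assume $\varepsilon\le1/2$. Represent $(\bar x,\bar y)$ by (\ref{K})--(\ref{comp}). For $W_{ij}\ge1$, the ratios $\bar y_i/s^2$ and $|\bar y_{ij}|/(s\sqrt{W_{ij}})$ lie in $[1-\varepsilon,1+\varepsilon]$. As $p_{ij}=-\bar y_{ij}/\bar y_i$ and $(1+\varepsilon)^2/(1-\varepsilon)^2\le1+16\varepsilon$, we obtain
\[
\big|W_{ij}-s^2|p_{ij}|^2\big|\le16\varepsilon s^2|p_{ij}|^2 .
\]
Every $\bar y_i$ is positive, so every $\xi_i$ vanishes. With $\lambda_j=\bar x_j/s^4\ge0$ we therefore have $\bar x_i/s^2=\sum_j\lambda_js^2|p_{ij}|^2$. This number is within $\varepsilon$ of $b_i$, hence at most $5/2$. It follows that $|(W\lambda)_i-b_i|\le40\varepsilon+\varepsilon$. \qed

Thus a solution of $W\lambda=b$, $\lambda\ge0$ can be omitted from $x$ at a cost of order $s^3$, whereas infeasibility costs order $s^2$.

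\begin{Theorem}\label{phard}
Fix $\gamma>2/3$ and a polynomial $\beta$. For each $0$--$1$ matrix $W$, let $\psi_W$ be any estimate of order $\gamma$ for $K_W$ with constant at most $2^{\beta(n)}$. Then evaluating $\psi_W$ is ${\sf P}$-hard under logarithmic space reductions. In particular, evaluating the natural residual or the metric projection on these cones is ${\sf P}$-hard.
\end{Theorem}
\proof Take a NOR circuit with nodes $1,\dots,m$ in topological order, where $m\ge3$ and node $m$ is the output. Give each node $g$ nonnegative variables $u_g,u'_g$ with $u_g+u'_g=1$. For an input node add $u_g=1$ if it is true, and $u'_g=1$ if it is false. For a gate $g$ with predecessors $h,k$, add three nonnegative variables and the equations
\[
u_g+u_h+a_g=1,\qquad u_g+u_k+a'_g=1,\qquad a_g+u'_k+a''_g=1 .
\]
Finally, add $u_m=1$. This is a system $W\lambda=\mathbf 1$ with a $0$--$1$ matrix $W$, and $7m+2\le n\le20m+2$. If the output is true, the truth values extend to a solution.

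Now let $\lambda\ge0$ satisfy every equation within $\varepsilon$. Let $E_g$ be the distance from $u_g$ to the truth value of $g$. For an input node, $E_g\le2\varepsilon$. A false gate has a true predecessor, say $h$, so $u_g\le E_h+\varepsilon$. A true gate satisfies
\[
-\varepsilon\le1-u_g\le u_h+a_g+\varepsilon\le u_h+u_k+3\varepsilon .
\]
In both cases $E_g\le E_h+E_k+3\varepsilon$, and induction gives $E_g+3\varepsilon\le5\cdot2^{g-1}\varepsilon$. If the output is false, then $E_m\ge1-\varepsilon$. Hence $\Delta_W(\mathbf 1)\ge2^{-m-2}$ in that case.

Apply Lemma \ref{embed} with $s=2^{-N}$, where $N$ is an integer polynomial in $n$ with $(3\gamma-2)N\ge n+2+\beta(n)$. If the output is true, then
\[
\psi_W(x,y)\le2^{\beta(n)}s^{3\gamma}\le2^{-n-2}s^2 .
\]
If it is false, then $\psi_W(x,y)\ge2^{-m-2}s^2/(164n)\ge2^{-n}s^2$. An evaluation with $L=2N+n+2$ separates the two cases, and all the data can be written in logarithmic space. The last assertion is the case $\psi_W=\res$. \qed

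The next theorem is purely geometric.

\begin{Theorem}\label{parabola}
For each $m\ge1$ there is a cone of height two and dimension $n=29m+16$ with the following property. For every $\rho\in(0,1]$ there are a point $y$ and a curve $x(t)$ of degree two, with $\|y\|\le1$ and $\|x(t)\|\le1$ on $[0,1]$, such that at the points $t_l=l/2^{m+1}$, $0\le l\le2^{m+1}$,
\[
\res(x(t_l),y)\le\rho\quad(l\text{ even}),\qquad
\res(x(t_l),y)\ge2^{-n}\rho^{2/3}\quad(l\text{ odd}).
\]
\end{Theorem}
\proof Consider the following system $W\lambda=b(t)$ in nonnegative variables:
\begin{align*}
&u_k+u'_k=1,\qquad h_k+h'_k=1&&(0\le k\le m),\\
&u_{k+1}+2u'_k+a_k=2,\qquad u_{k+1}+2u_k+a'_k=2&&(0\le k<m),\\
&4h_k+u'_{k+1}+h'_{k+1}=2&&(0\le k<m),\\
&u_0=t,\qquad h_0=t(1-t),\qquad h_m=0 .
\end{align*}
The matrix $W$ has $5m+5$ rows and $6m+4$ columns, and its entries sum to $18m+7$. So $n=29m+16$.

On $[0,1]$ put $\phi(u)=u(1-u)$ and $\Lambda(u)=\min\{2u,2-2u\}$. Then $4\phi=\Lambda+\phi\circ\Lambda$. Let $\phi_k$ be the piecewise linear interpolant of $\phi$ at the multiples of $2^{-k}$. It is $1$-Lipschitz, and $\phi_0=0$. Comparing values at the nodes gives
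\begin{equation}\label{saw}
4\phi_k=\Lambda+\phi_{k-1}\circ\Lambda\qquad(k\ge1).
\end{equation}

If $l$ is even, set $u_0=t_l$, $u_{k+1}=\Lambda(u_k)$ and $h_k=\phi(u_k)$. Then $u_m\in\{0,1\}$, so $h_m=0$, and these values extend to a solution.

Let $l$ be odd, and let $\lambda\ge0$ satisfy every equation within $\varepsilon$. With $\tilde u_k=\min\{u_k,1\}$, the equations give
\[
\tilde u_{k+1}\le\Lambda(\tilde u_k)+3\varepsilon,\qquad
4h_k\le\tilde u_{k+1}+h_{k+1}+3\varepsilon .
\]
Put $E_k=h_k-\phi_{m-k}(\tilde u_k)$. Each function $u\mapsto u+\phi_k(u)$ is nondecreasing and $2$-Lipschitz, so (\ref{saw}) yields $4E_k\le E_{k+1}+9\varepsilon$. Since $E_m\le\varepsilon$, we get $E_0\le3\varepsilon$. On the other hand,
\[
E_0\ge\phi(t_l)-\phi_m(t_l)-2\varepsilon=4^{-m-1}-2\varepsilon .
\]
Thus $\Delta_W(b(t_l))\ge4^{-m-1}/5$. Now apply Lemma \ref{embed} with $s=\rho^{1/3}$, and note that $820n\,4^{m+1}\le2^n$. \qed

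\begin{Corollary}\label{rounds}
There is an absolute constant $c>0$ with the following property. For the cones of Theorem \ref{parabola} and $0<\rho<\tau\le2^{-n}\rho^{2/3}$, every $(\rho,\tau)$-test with $T$ rounds and width $S$ satisfies
\[
T^2\log S\ge cn .
\]
This applies to $\tau=\chi\rho^\gamma$ for every $\gamma\in(2/3,1]$, every $\chi>1$ and all sufficiently small $\rho$.
\end{Corollary}
\proof The decision changes at least $2^{m+1}$ times along the curve. Apply Lemma \ref{signs}. \qed

\noindent\textbf{Remark 3.1} The same curve limits rational approximation of the projection. Take $\rho=2^{-3n-6}$, so that $2^{-n}\rho^{2/3}=4\rho$. Suppose that a rational map $R$, written over a common denominator, is within $\rho$ of $\Pi_K$ on the ball of radius two. Then $\|x(t)-R(x(t)-y)\|$ crosses the level $5\rho/2$ at least $2^{m+1}$ times, so $R$ has degree $2^{\Omega(n)}$. On a symmetric cone, degree $O(n^3)$ gives the same accuracy. One applies to the eigenvalues Newman's rational function of degree $\ell$, which approximates $|t|$ on $[-1,1]$ within $O(e^{-\sqrt\ell})$ \cite{Ne}.

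\vskip1.5mm\noindent\textbf{Remark 3.2} It is stressed in \cite{KTX} that the inner product may be chosen freely. This freedom does not affect the exponent. For the inner product $\langle Q\cdot,\cdot\rangle$, the dual cone is $Q^{-1}K^*$. By Proposition \ref{basic}, each residual is equivalent to the distance to the complementary pairs. So the new residual at $(x,Q^{-1}y)$ equals $\res(x,y)$ up to factors polynomial in $\|Q\|$ and $\|Q^{-1}\|$.

\vskip1.5mm
We end this section with sparse matrices. A \emph{block-arrow cone} consists of the positive semidefinite matrices of a given order whose trailing principal block, of a given size, is diagonal. We use the Frobenius norm. These cones are homogeneous, and their duals consist of the matrices with the same pattern that have a positive semidefinite completion \cite{TV}.

\begin{Proposition}\label{arrow}
Let $W,b,s,n$ be as in Lemma \ref{embed}. There is a block-arrow cone of matrices of order $O(n^2)$, depending only on $W$, and an explicit pair with $\|x\|,\|y\|\le1$, such that
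\[
\res(x,y)\le s^3\ \text{ if }\Delta_W(b)=0,\qquad s^2\Delta_W(b)\lesssim\res(x,y).
\]
Consequently, Theorem \ref{phard} also holds for block-arrow cones.
\end{Proposition}
\proof Let $e_0$ and $e_i$, $i\in\I$, be the unit vectors of $\R\times\R^{\I}$. Let $B$ be the matrix whose columns $g_l$ are
\[
e_0+\sum_iW_{ij}e_i\ \ (j\in\J),\qquad e_0,\qquad e_i\ \ (i\in\I),\qquad e_i-e_k\ \ (i<k\text{ in }\I).
\]
Put
\[
G=\begin{pmatrix}2n&b^T\\ b&2nI\end{pmatrix},\qquad
x=\begin{pmatrix}s^2G&0\\0&0\end{pmatrix},\qquad
y=\begin{pmatrix}s^2I&-sB\\-sB^T&\Diag(|g_l|^2)\end{pmatrix}.
\]
The matrix $y$ has the positive semidefinite completion $(sI,\,-B)^T(sI,\,-B)$.

Let $b=W\lambda$ with $\lambda\ge0$. Then $|\lambda|_1\le2n$, and $W\Diag(\lambda)W^T$ is nonnegative with row sums at most $2n$. So $2nI-W\Diag(\lambda)W^T$ is diagonally dominant with nonpositive off-diagonal entries. Hence $\lambda$ extends to a vector $\mu\ge0$ with $G=B\Diag(\mu)B^T$. The matrix
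\[
x'=s^2\begin{pmatrix}B\\ sI\end{pmatrix}\Diag(\mu)\begin{pmatrix}B\\ sI\end{pmatrix}^T
\]
lies in the cone and is complementary to $y$. Since $|g_l|\ge1$, we have $\res(x,y)\le\|x-x'\|\le2s^3\Tr G\lesssim s^3$.

For the second inequality write $\res(x,y)=\varepsilon s^2$, where we may assume $\varepsilon\le1/6$. Let $X$ and $s^4\Diag(\mu)$ be the diagonal blocks of $\bar x$, and let $(Y_0,Y_1)$ be the first block row of $\bar y$. This row is shared by a positive semidefinite completion of $\bar y$, which annihilates $\bar x$. So $(Y_0,Y_1)\bar x=0$. As $Y_0$ is invertible, this gives
\[
s^{-2}X=\sum_l\mu_lz_lz_l^T,
\]
where the $z_l$ are the columns of $-sY_0^{-1}Y_1$. The bounds $\|s^{-2}Y_0-I\|\le\varepsilon$ and $\|s^{-1}Y_1+B\|\le\varepsilon$ give $|z_l-g_l|\le3\varepsilon|g_l|$. Hence $\|g_lg_l^T-z_lz_l^T\|\le18\varepsilon|z_l|^2$, and
\[
\|B\Diag(\mu)B^T-G\|\le18\varepsilon\Tr(s^{-2}X)+\varepsilon\lesssim\varepsilon .
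\]
Below the diagonal, column $0$ of $B\Diag(\mu)B^T$ is $W\lambda$, where $\lambda=(\mu_j)_{j\in\J}$. So $\Delta_W(b)\lesssim\varepsilon$.

Dividing $x$ and $y$ by a suitable integer $Cn^C$ gives the stated bounds. The proof of Theorem \ref{phard} now applies with larger polynomials $N$ and $L$. \qed

\section{An Error Estimate of Order $2/3$}

In this section $K=K_W$ is any cone of height two, $0<s\le1/2$ and $\sigma=s^2$. From $(x,y)$ we construct points $\hat x\in K$ and $\hat y\in K^*$. By Proposition \ref{basic}, any such points give an upper bound for the residual. We shall show that, when $\res(x,y)\le s^3$, our points are at distance $\lesssim\sigma$ from $(x,y)$ and satisfy $\langle\hat x,\hat y\rangle\lesssim\sigma^2$.

\subsection{Construction of a feasible point}

\noindent\textbf{Step 1 (columns).} Treat each $j\in\J$ separately. Let $v=((x_{ij})_i,x_j)$ be the $j$th column of $x$, and let $f$ be the unit vector of its last coordinate. Let $Y$ be the symmetric matrix of the quadratic form
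\[
((a_i)_i,\alpha)\longmapsto\sum_i\big(y_i|a_i|^2+2\alpha\,y_{ij}^Ta_i\big)+y_j\alpha^2 .
\]
Put $\nu=\sigma+|v|_1$ and $M=Y+\nu I$, and then
\[
\omega=\frac1{f^TM^{-1}f},\qquad D=\max\Big\{\frac{\sigma^2}{\omega},\ \nu\sigma\Big\},\qquad
w=M^{-1}(\nu v+4D\omega f).
\]
Write $w=((w_{ij})_i,w_j)$. If, for some $j$, $M$ is not positive definite or $w_j\le0$, set $\hat x=0$ and stop. Otherwise put
\[
\delta_j=\begin{cases}0,&D=\sigma^2/\omega,\\ 7D/w_j,&D>\sigma^2/\omega,\end{cases}
\qquad a_{ij}=\frac{|w_{ij}|^2}{w_j},\qquad c_{ij}=\big((1+\delta_j)^2-1\big)a_{ij}.
\]

\noindent\textbf{Step 2 (rows).} Let $\mathcal P$ be the polyhedron of all $x'\in\HH$ such that, for some $\theta\in[0,1]^{\I}$,
\begin{equation}\label{P}
x'_j=w_j,\qquad x'_{ij}=(1+\theta_i\delta_j)w_{ij},\qquad x'_i\ge\sum_j(a_{ij}+\theta_ic_{ij}).
\end{equation}
By convexity $(1+\theta_i\delta_j)^2a_{ij}\le a_{ij}+\theta_ic_{ij}$, so $\mathcal P\subseteq K$. Let $\hat x$ be the point of $\mathcal P$ nearest to $x-y$.

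\vskip1.5mm
The matrix $M$ is diagonal apart from its last row and column. So Step 1 needs one scalar Schur complement for each $j$. Step 2 splits into one convex quadratic program for each $i$, with the two variables $(\theta_i,x'_i)$ and three linear constraints. Each is solved by inspecting its active sets. The whole construction therefore takes $O(n)$ arithmetic operations and comparisons, in $O(1)$ rounds of width $O(n)$.

In the next two lemmas we assume
\begin{equation}\label{hyp}
\|x\|,\|y\|\le1,\qquad\res(x,y)\le s^3 .
\end{equation}
Then $\|\bar x\|,\|\bar y\|\le2$. Let $p_{ij},\xi_i,\eta_j$ represent $(\bar x,\bar y)$ as in (\ref{K})--(\ref{comp}). Let $\bar v$ and $\bar Y$ be formed from $(\bar x,\bar y)$ as $v$ and $Y$ are formed from $(x,y)$. The quadratic form of $\bar Y$ is
\begin{equation}\label{Ybar}
\sum_i\bar y_i|a_i-\alpha p_{ij}|^2+\eta_j\alpha^2 .
\end{equation}
It is nonnegative and vanishes at $\bar v$, so $\bar Y\bar v=0$.

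\begin{Lemma}\label{col}
Assume (\ref{hyp}) and fix $j$. Then $M$ is positive definite, and $d=w-\bar v=((d_{ij})_i,d_j)$ has the following properties.
\begin{description}
\item[(a)] $D\le d_j\le7D$, $D\lesssim\sigma$ and $|d|^2\lesssim\sigma D$. In particular $w_j\ge d_j>0$ and $\delta_j\le7$.
\item[(b)] If $\delta_j=0$, then $d^T\bar Yd\le49\sigma^2d_j$.
\item[(c)] If $\delta_j>0$, then $d^T\bar Yd\lesssim D^2\lesssim\sigma^2w_j$.
\end{description}
\end{Lemma}
\proof We have $|v-\bar v|\le s^3$, and hence $|\bar v|\le\nu$. At a unit vector $((a_i)_i,\alpha)$, the form of $Y-\bar Y$ equals $\langle y-\bar y,x''\rangle$, where $x''$ has entries $|a_i|^2$, $\alpha a_i$, $\alpha^2$ and norm at most one. So the spectral norm of $Y-\bar Y$ is at most $s^3\le\nu/2$. Consequently
\begin{equation}\label{M}
M\succeq\bar Y+\tfrac\nu2I,\qquad \tfrac\nu2\le\omega\le f^TMf\le1+\nu\lesssim1 .
\end{equation}

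Put $g=\nu M^{-1}v-\bar v$. Since $\bar Y\bar v=0$, we have $Mg=\nu(v-\bar v)-(Y-\bar Y)\bar v$. Thus $|Mg|\le2\nu s^3$, and
\[
g^TMg\le\frac2\nu|Mg|^2\le8\nu\sigma^3=8\omega\cdot\frac{\sigma^2}{\omega}\cdot\nu\sigma\le8\omega D^2 .
\]
By the Cauchy--Schwarz inequality, $(f^Tg)^2\le g^TMg/\omega\le9D^2$. The vector $u=\omega M^{-1}f$ satisfies $f^Tu=1$ and $u^TMu=\omega$, and $d=g+4Du$. Therefore
\[
D\le d_j\le7D,\qquad d^T\bar Yd+\tfrac\nu2|d|^2\le d^TMd\le49\omega D^2 .
\]
Since $\nu\ge\sigma$, (\ref{M}) gives $D\lesssim\sigma$ and $\omega D/\nu=\max\{\sigma^2/\nu,\omega\sigma\}\lesssim\sigma$. This proves (a).

If $\delta_j=0$, then $\omega D=\sigma^2$, and (b) follows.

If $\delta_j>0$, then $D=\nu\sigma$. By (\ref{K}), $|\bar v|^2\le\bar x_j(\bar x_j+\sum_i\bar x_i)\lesssim\bar x_j$. Hence
\[
\nu^2\lesssim\sigma^2+|\bar v|^2\lesssim\sigma^2+\bar x_j\le d_j+\bar x_j=w_j ,
\]
which proves (c). \qed

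Step 1 overestimates each $\bar x_j$, and this may leave slack in the constraint of row $i$. The next proof shows that the slack is harmless in case (b). In case (c), the harmful part is removed by stretching the row.

\begin{Lemma}\label{row}
Under (\ref{hyp}), $\ \|\hat x-\bar x\|^2+2\langle\hat x,\bar y\rangle\lesssim\sigma^2$.
\end{Lemma}
\proof Since $x-y=\bar x-\bar y$ and $\langle\bar x,\bar y\rangle=0$, every $x'$ satisfies
\[
\|x'-(x-y)\|^2=\|x'-\bar x\|^2+2\langle x',\bar y\rangle+\|\bar y\|^2 .
\]
So it suffices to find one $x'\in\mathcal P$ with $\|x'-\bar x\|\lesssim\sigma$ and $\langle x',\bar y\rangle\lesssim\sigma^2$.

Put $\pi_{ij}=w_{ij}/w_j$. By (\ref{Ybar}) and Lemma \ref{col}, every $j$ satisfies
\begin{equation}\label{E}
w_j\Big(\eta_j+\sum_i\bar y_i|\pi_{ij}-p_{ij}|^2\Big)=\frac{w^T\bar Yw}{w_j}=\frac{d^T\bar Yd}{w_j}\lesssim\sigma^2,
\qquad w_j\delta_j^2\lesssim\sigma^2 .
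\end{equation}
Let $\bar a_{ij}=\bar x_j|p_{ij}|^2$ and $\varepsilon_{ij}=|d_{ij}|^2/d_j$. Lemma \ref{col}(a) gives $\varepsilon_{ij}\lesssim\sigma$. The quadratic function
\[
h_{ij}(\pi)=\bar x_j|\pi-p_{ij}|^2+\frac{|d_j\pi-d_{ij}|^2}{d_j}
=w_j|\pi|^2-2\pi^Tw_{ij}+\bar a_{ij}+\varepsilon_{ij}
\]
has its minimum at $\pi_{ij}$, and
\begin{equation}\label{h}
0\le h_{ij}(\pi_{ij})=\bar a_{ij}+\varepsilon_{ij}-a_{ij}.
\end{equation}
In particular $a_{ij}\lesssim1$.

We claim that there are numbers $\zeta_{ij}\ge0$ with
\begin{equation}\label{claim}
\bar y_i\zeta_{ij}\lesssim\sigma^2,\qquad
-\varepsilon_{ij}\le\bar a_{ij}-a_{ij}-\zeta_{ij}\le c_{ij}+\varepsilon_{ij}.
\end{equation}
If $\delta_j=0$, take $\zeta_{ij}=h_{ij}(\pi_{ij})$. The middle term in (\ref{claim}) then equals $-\varepsilon_{ij}$. By (\ref{Ybar}) and Lemma \ref{col}(b),
\[
\bar y_i\zeta_{ij}\le\bar y_ih_{ij}(p_{ij})\le d^T\bar Yd/d_j\le49\sigma^2 .
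\]
If $\delta_j>0$, take $\zeta_{ij}=\bar x_j|\pi_{ij}-p_{ij}|^2$. The first bound follows from (\ref{E}), since $\bar x_j\le w_j$. By (\ref{h}), the middle term equals $|d_j\pi_{ij}-d_{ij}|^2/d_j-\varepsilon_{ij}$. It lies between $-\varepsilon_{ij}$ and $2d_j|\pi_{ij}|^2+\varepsilon_{ij}$, and
\[
2d_j|\pi_{ij}|^2\le14D|\pi_{ij}|^2=2\delta_ja_{ij}\le c_{ij}.
\]
This proves the claim.

Summing (\ref{claim}) over $j$, we find $\theta_i\in[0,1]$ with
\[
\Big|\sum_j(\bar a_{ij}-a_{ij}-\zeta_{ij})-\theta_i\sum_jc_{ij}\Big|\le\sum_j\varepsilon_{ij}\lesssim\sigma .
\]
Define $x'\in\mathcal P$ by (\ref{P}) with this $\theta$ and with
\[
x'_i=\xi_i+\sum_j(a_{ij}+\theta_ic_{ij}+\zeta_{ij}).
\]
Then $|x'_i-\bar x_i|\lesssim\sigma$ and $|x'_j-\bar x_j|=d_j\lesssim\sigma$. Also
\[
|x'_{ij}-\bar x_{ij}|\le|d_{ij}|+(w_j\delta_j^2a_{ij})^{1/2}\lesssim\sigma .
\]
So $\|x'-\bar x\|\lesssim\sigma$. Finally, expanding by (\ref{Kd}) and using $\xi_i\bar y_i=0$, we obtain
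\begin{align*}
\langle x',\bar y\rangle={}&\sum_{i,j}\bar y_i\zeta_{ij}+\sum_jw_j\eta_j\\
&+\sum_{i,j}\bar y_iw_j\Big((1-\theta_i)|\pi_{ij}-p_{ij}|^2+\theta_i|(1+\delta_j)\pi_{ij}-p_{ij}|^2\Big).
\end{align*}
Here $|(1+\delta_j)\pi_{ij}-p_{ij}|\le8|\pi_{ij}-p_{ij}|+\delta_j|p_{ij}|$ and $\bar y_i|p_{ij}|^2\le\bar y_j\le2$. Hence (\ref{E}) and (\ref{claim}) give $\langle x',\bar y\rangle\lesssim\sigma^2$. \qed

\subsection{The error estimate}

Apply the same construction to the pair $(y,x)$ and the cone $K^*=K_{W^T}$. This gives $\hat y\in K^*$. Define
\[
\Psi_s(x,y):=3\big(\|x-\hat x\|^2+\|y-\hat y\|^2+\langle\hat x,\hat y\rangle\big).
\]

\begin{Theorem}\label{upper}
There is an absolute integer $C\ge2$ such that the following holds with $\chi=Cn^C$, for every cone of height two and every $s\in(0,1/2]$.
\begin{description}
\item[(a)] $\res(x,y)^2\le\Psi_s(x,y)$ for all $x,y\in\HH$.
\item[(b)] $\Psi_s(x,y)<\chi^2s^4$ if $\|x\|,\|y\|\le1$ and $\res(x,y)\le s^3$.
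\item[(c)] $\Psi_s$ is computed by $O(n)$ arithmetic operations and comparisons, in $O(1)$ rounds of width $O(n)$.
\end{description}
In particular, for $0<\rho\le1/8$ there is a $(\rho,\chi\rho^{2/3})$-test with $O(1)$ rounds and width $O(n)$.
\end{Theorem}
\proof By Proposition \ref{basic},
\[
\res(x,y)\le\|x-\hat x\|+\|y-\hat y\|+\langle\hat x,\hat y\rangle^{1/2},
\]
which gives (a).

For (b), note that $y\wedge_{K^*}x=x\wedge_Ky$. So Lemma \ref{row} also gives $\|\hat y-\bar y\|^2+2\langle\bar x,\hat y\rangle\lesssim\sigma^2$. Both $\langle\hat x,\bar y\rangle$ and $\langle\bar x,\hat y\rangle$ are nonnegative. Hence $\|x-\hat x\|,\|y-\hat y\|\lesssim\sigma$, and
\[
\langle\hat x,\hat y\rangle=\langle\hat x-\bar x,\hat y-\bar y\rangle+\langle\hat x,\bar y\rangle+\langle\bar x,\hat y\rangle\lesssim\sigma^2 .
\]

Part (c) was shown after Step 2. For the test, take $s=\rho^{1/3}$ and accept when $\Psi_s<\chi^2s^4$. \qed

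\begin{Corollary}\label{nc}
The cones of height two have estimates of order $2/3$, with constant polynomial in $n$, that can be evaluated in ${\sf NC}$. Unless ${\sf P}={\sf NC}$, this is false for every fixed order greater than $2/3$, even with constants $2^{{\rm poly}(n)}$.
\end{Corollary}
\proof Let $\|x\|,\|y\|\le1$. Consider the tests of Theorem \ref{upper} for $s=2^{-1},2^{-2},\dots$, and let $k\in\{0,1,\dots,\infty\}$ be the number of acceptances before the first rejection. Put $\psi=\chi4^{-k}$.

Part (a) gives $\res\le\psi$ when $k\ge1$, and for $k=0$ we have $\res\le2\le\chi$. If $k$ is finite, part (b) gives $\res>8^{-k-1}$. So in all cases
\[
\res\le\psi\le4\chi\res^{2/3}.
\]
To evaluate $\psi$ within $2^{-L}$, run the first $L+\lceil\log_2\chi\rceil$ tests in parallel. Each consists of a constant number of rounds of sums, products, quotients and comparisons of rational numbers of polynomial length. These operations are in ${\sf NC}$. The second assertion is Theorem \ref{phard}. \qed

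\section{Final Remarks}

The two-sided error bound (\ref{eb}) has no fast parallel substitute on the class of homogeneous cones, unless ${\sf P}={\sf NC}$, even when $F$ is the identity. In height two, the best available order is exactly $2/3$.

The hypothesis of a diagonal solution in \cite[Theorem 4.5]{KTX} avoids this obstruction. Let $\delta$ be the Euclidean distance from $(x,F(x)+q)$ to the set of \emph{diagonal} complementary pairs, which is computed entry by entry. Under that hypothesis,
\[
\res(x,F(x)+q)\le\sqrt2\,\delta\le\sqrt2\,(1+\kappa)\|x-x^*\| .
\]
So, by (\ref{eb}), $\delta$ is equivalent to the error. Section 3 shows that this convenience is lost for general solutions.

We have not determined the best order for all homogeneous cones. Order $1/2$ is always available. Let $e$ be the unit of the $T$-algebra and let $0<\rho\le1$. Accept a pair in the unit ball when
\[
x+\rho e\in K,\qquad y+\rho e\in K^*,\qquad\langle x+\rho e,y+\rho e\rangle\le12n\rho .
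\]
The inequality $\|ab\|\le\|a\|\|b\|$ of \cite{Ch} implies that the ball of radius one about $e$ lies in $K\cap K^*$. By Proposition \ref{basic}, every pair with $\res\le\rho$ is therefore accepted, and every accepted pair has $\res\le6\sqrt{n\rho}$. The two membership conditions say that the forms $t\mapsto\langle x+\rho e,t^*t\rangle$ and $t\mapsto\langle y+\rho e,tt^*\rangle$ are positive semidefinite on the upper triangular elements. For rational structure constants, this is decided in ${\sf NC}$ from characteristic polynomials. So, unless ${\sf P}={\sf NC}$, the best order for general homogeneous cones lies between $1/2$ and $2/3$. Its value remains open, already for block-arrow cones.

\begin{thebibliography}{99}
\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, \emph{Math. Oper. Res.} 26 (2001), 193--205.
\bibitem{BPC} S. Bi, S. Pan and J.-S. Chen, The same growth of FB and NR symmetric cone complementarity functions, \emph{Optim. Lett.} 6 (2012), 153--162.
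\bibitem{Ch} C. B. Chua, A $T$-algebraic approach to primal-dual interior-point algorithms, \emph{SIAM J. Optim.} 20 (2009), 503--523.
\bibitem{Di} C. Ding, A note on approximate projection onto the semidefinite complementarity set, arXiv:2611.29199 (2026).
\bibitem{DLR} D. Dobkin, R. J. Lipton and S. Reiss, Linear programming is log-space hard for P, \emph{Inform. Process. Lett.} 8 (1979), 96--97.
\bibitem{FP} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.
\bibitem{GIL} J. Gouveia, M. Ito and B. F. Louren\c{c}o, Faces of homogeneous cones and applications to homogeneous chordality, arXiv:2501.09581 (2025).
\bibitem{GHR} R. Greenlaw, H. J. Hoover and W. L. Ruzzo, \emph{Limits to Parallel Computation: P-Completeness Theory}, Oxford University Press, 1995.
\bibitem{KTX} L. Kong, L. Tun\c{c}el and N. Xiu, Homogeneous cone complementarity problems and $P$ properties, arXiv:0904.1827 (2009, revised 2010).
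\bibitem{Mu} K. Mulmuley, Lower bounds in a parallel model without bit operations, \emph{SIAM J. Comput.} 28 (1999), 1460--1509.
\bibitem{Ne} D. J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.} 11 (1964), 11--14.
\bibitem{SV} Y. Sun and L. Vandenberghe, Decomposition methods for sparse matrix nearness problems, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 1691--1717.
\bibitem{Ts} P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, \emph{J. Optim. Theory Appl.} 89 (1996), 17--37.
\bibitem{TV} L. Tun\c{c}el and L. Vandenberghe, Linear optimization over homogeneous matrix cones, \emph{Acta Numer.} 32 (2023), 675--747.
\bibitem{Vi} E. B. Vinberg, The theory of convex homogeneous cones, \emph{Trans. Moscow Math. Soc.} 12 (1963), 340--403.
\bibitem{Ya} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.
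\end{thebibliography}

\end{document}
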